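# A Proof of Flåm's Portfolio Theorem without Martingales

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Flåm's rebalancing rule shifts wealth, in small steps, towards the assets that have just beaten the portfolio. Suppose that finitely many assets have stationary returns satisfying his Robbins-Monro and second-moment assumptions. Suppose also that the fixed initial portfolio holds every asset, and that the step sizes are square summable but not summable. His theorem says that almost surely all cluster points are log-optimal. We give a short, self-contained proof. It takes the expectation of one telescoping sum and then argues path by path. No martingale convergence theorem or differential equation is used.

*Keywords:* log-optimal portfolio, stochastic approximation, predictive recursion, almost sure convergence.

*JEL Classification:* C61, C62, G11.

## 1. INTRODUCTION

Picture a saver who knows nothing about the law of asset returns, and who after each period moves a little money towards whatever did best. Flåm [5] proposed such a rule. For stationary returns, under the assumptions recalled below, his main theorem says that it approaches the set of log-optimal portfolios almost surely. *Can so plain a rule be justified by an equally plain argument?*

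It can, and two observations suffice. First, no share of wealth exceeds one. This bounds the step-weighted sum of all shortfalls from the optimal growth rate. Second, the shortfall changes by at most a constant times the step size, whatever the market does. A sequence with both properties tends to zero.

Earlier arguments use more machinery. That of [5] combines a projection onto the optimal set with the Robbins-Siegmund almost-supermartingale lemma [12], and it has a gap, described in Section 5. Statisticians know the same iteration as predictive recursion [10], with likelihoods in place of returns. The closest work there is by Martin and Tokdar [9], who prove convergence for independent data and general mixtures under the corresponding moment condition. That line of proof [3], [9], [13] expands the shortfall to second order, obtains its convergence from a martingale theorem, and identifies the limit by a separate argument. For finite mixtures, [7] and [8] invoke instead a general theorem linking stochastic approximation to differential equations.

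The two tools used here are old. The logarithmic estimate is the one behind the Prod and Soft-Bayes regret bounds [2], [11], and it also appears in [13]. The closing fact about sequences is a discrete form of Barbălat's lemma, found in [1] and applied to stochastic algorithms in [6]. Our proof of it, by squaring, follows a continuous-time device; see [4]. The contribution is to notice that the shortfall meets the hypotheses of that fact along almost every path, even when relative returns are unbounded. This makes both the expansion of the shortfall and the martingale theory unnecessary.

Section 2 recalls the model, Section 3 records one inequality, and Section 4 proves the theorem.

## 2. THE MARKET AND THE REBALANCING RULE

The setting is that of [5]. Let $A$ be a finite set of assets, and give $\mathbb R^A$ its Euclidean inner product and norm. A *portfolio* is a point of
$$\mathbb P:=\Big\{p\in\mathbb R^A_+:\ \sum_a p^a=1\Big\}.$$
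The gross returns $X_0,X_1,\dots\in\mathbb R^A_+$ form a (strictly) stationary process, each term distributed as $X$. A portfolio is *log-optimal* if it maximizes the growth rate
$$L(p):=E\log\langle p,X\rangle .$$
The maximum is assumed finite and attained. Fix one maximizer $\bar p$.

The *excess returns* over portfolio $p$ are $y^a(p,X):=X^a/\langle p,X\rangle-1$. They satisfy $y^a\ge-1$ and $\langle p,y(p,X)\rangle=0$. Flåm's moment assumption is that they are almost surely (a.s.) defined for each $p$, with
$$\Gamma:=\sup_{p\in\mathbb P}E\|y(p,X)\|^2<\infty. \tag{1}$$

The investor picks in advance a portfolio $p_0$ with all $p_0^a>0$, and step sizes $s_t\in(0,1)$ such that
$$\sum_t s_t=\infty,\qquad \sum_t s_t^2<\infty. \tag{2}$$
Thereafter he follows the rule
$$p_{t+1}^a=p_t^a\,(1+s_tY_t^a),\qquad Y_t:=y(p_t,X_{t+1}). \tag{3}$$
Equivalently, $p_{t+1}=(1-s_t)p_t+s_t\hat p_t$, where $\hat p_t^a:=p_t^aX_{t+1}^a/\langle p_t,X_{t+1}\rangle$ defines a point of $\mathbb P$. So every $p_t$ is a portfolio with positive entries, and
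$$\|p_{t+1}-p_t\|=s_t\|\hat p_t-p_t\|\le 2s_t. \tag{4}$$

Finally, let the sigma-field $\mathcal F_t$ describe the information at time $t$, including $X_0,\dots,X_t$. The *Robbins-Monro assumption* is that the conditional law of $X_{t+1}$ given $\mathcal F_t$ is a function of $p_t$. It enters only through the consequence that
$$X_{t+1}\text{ is independent of }p_t. \tag{5}$$

For independent returns (5) is immediate, since $p_t$ is a function of $X_1,\dots,X_t$. In general, stationarity forces independence, by induction. Suppose $X_{t+1}$ is independent of $(X_1,\dots,X_t)$, as holds vacuously for $t=0$. Then (5) holds at time $t$. By the Robbins-Monro assumption, $X_{t+1}$ is therefore independent of $\mathcal F_t$, hence of $(X_0,\dots,X_t)$. Shifting time by one period gives the induction hypothesis for $t+1$.

## 3. GROWTH RATES AND EXCESS RETURNS

All that we need to know about $L$ comes from $\log(1+x)\le x$.

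**Proposition 3.1.** (Excess return bounds the gain in growth) *Under (1), $L$ is finite, and for all $p,q\in\mathbb P$,*
$$L(q)-L(p)\ \le\ E\langle q,y(p,X)\rangle\ \le\ \sqrt\Gamma\,\|q-p\|. \tag{6}$$
*In particular, $L$ is Lipschitz with constant $\sqrt\Gamma$.*

**Proof.** With $y=y(p,X)$,
$$\log\langle q,X\rangle-\log\langle p,X\rangle=\log\big(1+\langle q,y\rangle\big)\le\langle q,y\rangle=\langle q-p,y\rangle\le\|q-p\|\,\|y\|.$$
Exchanging $p$ and $q$ gives an integrable lower bound as well. Thus $L$, being finite at $\bar p$, is finite everywhere. Now take expectations and use $E\|y\|\le\sqrt\Gamma$. $\square$

## 4. CONVERGENCE

Here is the main theorem of [5], numbered 3.1 there.

**Theorem 4.1.** (Almost sure approach to log-optimality) *In the stationary setting of Section 2, let all $p_0^a>0$, and suppose that (1), (2) and the Robbins-Monro assumption hold. Then, almost surely, $L(p_t)\to\max L$ and every cluster point of (3) is log-optimal. If the log-optimal portfolio is unique, $p_t$ converges to it a.s.*

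**Proof.** Let $\Delta_t:=L(\bar p)-L(p_t)\ge0$ be the *shortfall* at time $t$. By (5) we may integrate over $X_{t+1}$ with $p_t$ held fixed. So (6) and (1) give
$$E\Delta_t\le E\langle\bar p,Y_t\rangle,\qquad E\|Y_t\|^2\le\Gamma .$$

*First, the weighted shortfalls are summable.* Since $s_t\to0$, we have $\sigma:=\max_t s_t<1$. Put $c:=1/(1-\sigma)$. For $x\ge-\sigma$,
$$\log(1+x)\ge \frac{x}{1+x}=x-\frac{x^2}{1+x}\ge x-cx^2.$$
Apply this to the factors in (3). For each asset $a$ and horizon $T$,
$$0\ \ge\ \log p_T^a\ \ge\ \log p_0^a+\sum_{t<T}\big(s_tY_t^a-c\,s_t^2\|Y_t\|^2\big).$$
Average over $a$ with weights $\bar p^a$, take expectations, and let $T\to\infty$. By monotone convergence,
$$E\sum_t s_t\Delta_t\ \le\ -\sum_a\bar p^a\log p_0^a+c\,\Gamma\sum_t s_t^2\ <\ \infty .$$
Hence $\sum_t s_t\Delta_t<\infty$ a.s. Fix a path on which this holds.

*Second, the shortfall moves slowly.* By (4) and (6), $|\Delta_{t+1}-\Delta_t|\le Cs_t$ with $C:=2\sqrt\Gamma$. Consequently
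$$|\Delta_{t+1}^2-\Delta_t^2|\ \le\ 2C\,s_t\Delta_t+C^2s_t^2 .$$
The right side is summable, so $\Delta_t^2$ converges, and with it $\Delta_t$. The limit is zero, because $\sum_t s_t\Delta_t<\infty=\sum_t s_t$.

Thus $L(p_t)\to\max L$. Since $L$ is continuous, every cluster point maximizes it. Since $\mathbb P$ is compact, a unique maximizer is the limit of $p_t$. $\square$

## 5. CONCLUDING REMARKS

The randomness in (3) was used only to bound one expectation. The rest follows from (4), which holds on every path. We close with two comments on the hypotheses, neither needed for the proof.

The positive start, recommended in Section 2 of [5], is essential: each vertex of $\mathbb P$ is a rest point of (3), whether optimal or not. The proof in the 2005 text never uses positivity, so it cannot be complete as printed. The gap is in the expansion of the squared distance to the optimal set, where the cross term omits the factor $p_t^a$ from $p_{t+1}^a-p_t^a=s_tp_t^aY_t^a$. Taking logarithms, as above, removes that factor legitimately.

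Stationarity, too, cannot be weakened to equality of the marginal laws. Let $X_0$ and $X_1$ be independent and uniform on $\{(2,1),(1,2)\}$, and put $X_t=X_1$ for $t\ge1$. Take $\mathcal F_t$ generated by $X_0,\dots,X_t$, and start from $p_0=(\frac12,\frac12)$, the unique log-optimal portfolio for this marginal law. Condition (1) holds. So does the Robbins-Monro assumption, because $p_t$ reveals $X_1$ for $t\ge1$. Yet the share of the better asset increases strictly at every step, so no cluster point is log-optimal.
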